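# Constant Factors in Joint Source-Channel Coding with a Markovian Source: A Converse beyond Sphere Packing for Gilbert–Elliott Channels with Receiver State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the minimum error probability for sending an ergodic Markov source over a Markovian conditional additive channel. The asymptotic results assume that the channel is strongly non-hidden or has no state, and that a non-lattice condition holds. Strictly between the critical rate and the optimal transmission rate, we obtain explicit upper and lower bounds whose ratio tends to $\Gamma(1-\rho)$, where $\rho\in(0,1)$ is Gallager's parameter. In the moderate deviation regime the ratio tends to one. The main result is a finite-length converse for binary channels whose Markovian state is known to the receiver. For a Gilbert–Elliott channel with crossover probabilities $p_g<p_b\le 1/2$, it reduces the limiting ratio to at most $(4/3)^\rho$, and to one when $p_g=0$.

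**Index Terms.** Markov chain, joint source-channel coding, finite-length analysis, large deviation, moderate deviation, exact asymptotics

## I. Introduction

An error exponent determines an error probability only up to a factor $e^{o(n)}$. A stronger requirement on a pair of finite-length bounds is that their ratio stay close to one as the blocklength $n$ grows. This paper studies that requirement in joint source-channel coding.

For memoryless systems, the joint source-channel exponent goes back to Gallager [1] and Csiszár [2]. Zhong, Alajaji and Campbell [3] and Tan, Watanabe and Hayashi [4] treated Markovian sources. Yaguchi and Hayashi [5], using the information measures of [6], derived finite-length bounds for a Markovian source and a Markovian conditional additive channel. Their bounds give the moderate deviation constant under their Assumption 1, and the exponent above the critical rate under their stronger Assumption 2. Their motivating example is the Gilbert–Elliott channel with the state available at the receiver.

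More is known for uniform messages and memoryless channels. Altuğ and Wagner [7], extending work of Elias and Dobrushin, determined the order of the sub-exponential factor for symmetric channels. Scarlett, Martinez and Guillén i Fàbregas [8] and Honda [9] evaluated random coding bounds with their constants. The sharp converses in this line of work are of sphere-packing type, that is, instances of the meta-converse [10]–[13]. That bound is attained by generalized quasi-perfect codes when they exist [14]. As we show, in the present setting it differs from the random coding bound by the factor $\Gamma(1-\rho)$, which diverges at the critical rate.

We make two contributions, summarized in Table I. First, we evaluate both bounds, constants included, under Assumption 2 of [5] and a non-lattice condition. Second, we prove a converse that is strictly stronger than sphere packing for binary channels with two receiver-known states of different quality. For Gilbert–Elliott channels, it shows that no code asymptotically improves on the random coding bound by more than a factor $4/3$.

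**Table I. Limiting ratio of the upper bound to the lower bound.** The large deviation (LD) rows concern rates strictly above the critical rate. All results of this paper listed here need Assumptions A and B.

| Result | Channel | Regime | Ratio |
|---|---|---|---|
| [5] | Assumption 2 of [5] | LD | $e^{o(n)}$ |
| Theorem 3 | any alphabet | LD | $\Gamma(1-\rho)$ |
| Theorem 4, Corollary 1 | binary, Assumption C | LD | at most $(4/3)^\rho$ |
| Corollary 1 | Assumption C with $p_g=0$ | LD | $1$ |
| Theorem 5 | any alphabet | moderate deviation | $1$ |

The new converse does not cover noise without a state, such as the binary symmetric channel. The exact large deviation constant is obtained only when one state is noiseless. Nothing is claimed at or below the critical rate.

The evaluation of the bounds uses exponential tilting and a local limit theorem of Stone's type [15], as in [8], [9]. The factor $\Gamma(1-\rho)$ already appears in [9] for memoryless random coding. The view of a code as a covering appears in Barman and Fawzi [16]. Our converse lets the most likely codewords evolve under small random changes of the output. This idea is inspired by the characterizations of Poisson processes by Liggett [17] and by Ruzmaikina and Aizenman [18], and one step is analogous to Talagrand's positivity principle [19]. No result of [16]–[19] is used.

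Section II introduces the information measures. Section III proves the single shot lemmas. Section IV contains the finite-length, large deviation and moderate deviation bounds. Section V gives numerical values.

## II. Information Measures for Transition Matrices

Logarithms are natural and all alphabets are finite. Sums of powers of probabilities run over the positive probabilities. A nonnegative matrix is *primitive* if it is irreducible and aperiodic.

### A. Assumptions

Let $W_s$ be a transition matrix on $\mathcal M$. Let $W_c$ be a transition matrix on $\mathcal X\times\mathcal Z$, where $\mathcal X$ is an abelian group of order $q$.

**Assumption A.** The matrix $W_s$ is primitive, and one of the following holds.

- (A1) $|\mathcal Z|=1$ and $W_c$ is primitive.
- (A2) For all $z,z'$, the list $(W_c(x,z|x',z'))_{x}$ does not depend on $x'$ up to a permutation, and $W_Z(z|z'):=\sum_xW_c(x,z|x',z')$ is primitive.

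These are the singleton and strongly non-hidden cases of Assumption 2 of [5]; see [6, Remark 2].

Let $\tau\in\mathbb R$. A transition matrix $W$ is *$\tau$-lattice* if there are a constant $c$ and a function $h$ such that
$$\tau\log W(u|u')\equiv c+h(u)-h(u')\pmod{2\pi}$$
whenever $W(u|u')>0$. We use this definition for $W_s$, and for $W_c$ in case (A1). In case (A2), we call $W_c$ $\tau$-lattice if, within each list, $\tau\log W_c(x,z|x',z')$ is constant modulo $2\pi$ over the positive entries.

**Assumption B (non-lattice).** There is no $\tau\ne0$ for which both $W_s$ and $W_c$ are $\tau$-lattice.

### B. Exponent and variance

Throughout, $\alpha:=1/(1+\rho)$. Let $A_s(\alpha)$ be the logarithm of the Perron–Frobenius eigenvalue of $[W_s(m|m')^\alpha]$.

In case (A1), define $A_c$ from $W_c$ in the same way, and put
$$F_c(\rho):=(1+\rho)A_c(\alpha),\qquad V_c:=\alpha^2A_c''(\alpha).$$

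In case (A2), put
$$W_\alpha(z|z'):=\sum_xW_c(x,z|x',z')^\alpha,\qquad K_\rho(z|z'):=W_\alpha(z|z')^{1+\rho}.$$
Let $F_c(\rho)$ be the logarithm of the Perron–Frobenius eigenvalue of $K_\rho$. Let $\Pi_\rho(z',z)$ be the stationary pair distribution of the Markov chain obtained by normalizing $K_\rho$ with its Perron–Frobenius eigenvector. Put
$$V_c:=\alpha^2\sum_{z',z}\Pi_\rho(z',z)\,\partial_\alpha^2\log W_\alpha(z|z').$$

For a transmission rate $r>0$, define
$$E_r(\rho):=\rho\log q-r(1+\rho)A_s(\alpha)-F_c(\rho),\qquad V:=r\alpha^2A_s''(\alpha)+V_c .$$
The direct exponent of [5] under Assumption 2 is $\max_{0\le\rho\le1}E_r(\rho)$, with parameter $s=\rho/(1+\rho)$. We have $E_r'(0)=C-rH$, where $C$ is the capacity and $H$ is the entropy rate of the source. The rate $r$ is above the critical rate when $E_r'(1)<0$.

### C. Known facts

The first proposition is the Perron–Frobenius theorem combined with analytic perturbation of a simple eigenvalue [20].

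**Proposition 1.** Let a matrix $K_u$ and vectors $a_u,b_u$ depend analytically on $u\in\mathbb C^d$. Suppose that $K_{u_0}$ is primitive and that $a_{u_0},b_{u_0}$ are nonnegative and nonzero. Then, near $u_0$ and for large $n$,
$$a_u^\top K_u^nb_u=\exp\{nA(u)+e_n(u)\}.$$
Here $e^{A(u)}$ is the analytic continuation of the Perron–Frobenius eigenvalue, and the functions $e_n$ are analytic and uniformly bounded.

By Cauchy's estimates, each derivative of $e_n$ is also bounded uniformly in $n$ on a smaller neighborhood.

**Proposition 2** ([21, Ch. 4]). Let $W$ be a primitive transition matrix and let $\alpha>0$.

1. The matrices $[W(u|u')^{\alpha+i\tau}]$ and $[W(u|u')^\alpha]$ have the same spectral radius if and only if $W$ is $\tau$-lattice. Otherwise the first radius is smaller.
2. If the logarithm of the second radius has vanishing second derivative at $\alpha$, then $\log W(u|u')=c+h(u)-h(u')$ on the positive entries.

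In particular, $V=0$ would make both matrices $\tau$-lattice for every $\tau$. Hence Assumption B implies $V>0$.

**Proposition 3** ([22]). Let $h:\mathbb R\to\mathbb R$ be integrable, left-continuous and of bounded variation, and let $\delta>0$. There are continuous integrable functions $h_-\le h\le h_+$ with compactly supported Fourier transforms such that $\int(h_+-h_-)<\delta$.

## III. Single Shot Setting

### A. Problem formulation

A message with distribution $P_M$ is encoded by $\mathsf e:\mathcal M\to\mathcal X$. The receiver observes $(\mathsf e(M)+X,Z)$, where $(X,Z)\sim P_{XZ}$ is independent of $M$. Let $\mathrm P_{\rm js}$ be the minimum average error probability over all encoders and decoders. Define
$$\lambda_z(t):=\frac{\#\{(m,x):P_M(m)P_{XZ}(x,z)>t\}}{|\mathcal X|},\qquad
\mathcal I[\Psi]:=|\mathcal X|\sum_z\int_0^\infty\Psi(\lambda_z(t))\,dt .$$
We use the two nondecreasing functions
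$$\psi_0(u):=(u-1)^+,\qquad \psi(u):=u-1+e^{-u}.$$
They satisfy $\psi_0(u)\le\psi(u)\le\min\{u,u^2/2\}$ for $u\ge0$.

For an encoder $\mathsf e$ and nonnegative weights $a=(a_m)$, put
$$\mathrm P_{\mathsf e}(a):=\min_{\text{decoders}}\sum_ma_m\Pr\{\text{error}\mid M=m\}.$$
As a minimum of linear functions, $\mathrm P_{\mathsf e}$ is concave and positively homogeneous.

**Lemma 1.** Let $N(y,z,t):=\#\{m:a_mP_{XZ}(y-\mathsf e(m),z)>t\}$, and let $Y$ be uniform on $\mathcal X$. Then
$$\mathrm P_{\mathsf e}(a)=|\mathcal X|\sum_z\int_0^\infty\mathbb E\,(N(Y,z,t)-1)^+\,dt .$$

*Proof.* Put $L_m=a_mP_{XZ}(y-\mathsf e(m),z)$. Under the best decoder, the output $(y,z)$ contributes
$$\sum_mL_m-\max_mL_m=\int_0^\infty\big(N-\mathbf 1\{N\ge1\}\big)\,dt .$$
Sum over $(y,z)$. ∎

When $a=P_M$, we have $\mathbb EN(Y,z,t)=\lambda_z(t)$ for every encoder. Moreover,
$$\mathbb E(N-1)^+=\mathbb EN-1+\Pr\{N=0\}.\tag{1}$$
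So the encoder affects the error probability only through $\Pr\{N=0\}$.

### B. Direct part

**Lemma 2.** $\mathrm P_{\rm js}\le\mathcal I[\psi]$.

*Proof.* Choose the codewords independently and uniformly. For fixed $(y,z,t)$, the count $N$ is a sum of independent indicators with total mean $\lambda_z(t)$. Thus $\Pr\{N=0\}\le e^{-\lambda_z(t)}$. Apply (1) and Lemma 1. ∎

### C. Converse part

#### 1) General case

**Lemma 3.** $\mathrm P_{\rm js}\ge\mathcal I[\psi_0]$.

*Proof.* Apply Jensen's inequality in Lemma 1. ∎

This is the sphere-packing bound. Since $\lambda_z$ is nonincreasing, it equals
$$\sum_z\max_{t\ge0}\Big[\sum_{m,x}\min\{P_M(m)P_{XZ}(x,z),t\}-|\mathcal X|t\Big].$$
The choice $t=cQ_Z(z)/|\mathcal X|$ shows that it dominates the information-spectrum converse on which [5] is built.

#### 2) Binary case with two states

To improve Lemma 3, we need a lower bound on $\Pr\{N=0\}$ close to $e^{-\mathbb EN}$. The next lemma gives such a bound after each likelihood has been reduced by an independent random factor.

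Let $Q_g,Q_b$ be the Bernoulli distributions with means $0\le\pi_g<\pi_b\le1/2$. Define three numbers in $[0,1)$:
$$\varepsilon:=\frac{\pi_g\pi_b}{(1-\pi_g)(1-\pi_b)},\qquad
\xi:=\frac{\pi_g(1-\pi_b)}{(1-\pi_g)\pi_b},\qquad
\beta:=\Big(\sum_{x}\sqrt{Q_g(x)Q_b(x)}\Big)^2 .$$
Let $J$ be geometric, with $\Pr\{J\ge j\}=\varepsilon^j$ for $j\ge0$. We use the convention $0^0=1$. Put $\chi(u):=\Pr\{u\xi^J\le1\}$. Then $\chi(u)=1$ for $u\le1$. Since $J$ is memoryless,
$$\varepsilon\,\chi(u\xi)\le\chi(u)\le\chi(u\xi).\tag{2}$$

For positive integers $T,T',\ell$ and for $0<\delta\le1/4$, put
$$\eta:=\frac{4T}{1-\varepsilon}\Big(2\delta+\frac{T'}{\ell}\Big),\qquad
\zeta:=T2^T\big(e^{-2\ell\delta^2}+2e^{-\delta T'}\big)+\Big(\beta+\frac T\ell\Big)^T.\tag{3}$$

**Lemma 4.** Let $s\ge T+T'$ and $L\ge s+\ell$. Let $Y$ be uniform on $\{0,1\}^L$, and let $D$ be an independent uniform $s$-subset of $\{1,\dots,L\}$. For any finite family of words $c_i\in\{0,1\}^L$ with weights $w_i\ge0$, define
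$$\Lambda_i(y,D):=w_i\prod_{j\in D}2Q_g(y_j-c_{ij})\prod_{j\notin D}2Q_b(y_j-c_{ij}).$$
Put $w:=\sum_iw_i$ and $\lambda:=\sum_i\mathbb E[1-\chi(\Lambda_i(Y,D))]$. Then
$$\mathbb E\prod_i\chi(\Lambda_i(Y,D))\ \ge\ e^{-\lambda}-\eta\lambda-\zeta w .$$

*Proof.* For every fixed set $D'$ we have $\mathbb E\Lambda_i(Y,D')=w_i$. Write $\mathcal E_i:=\{j:Y_j\ne c_{ij}\}$.

Generate $D$ through $D_0\subset D_1\subset\dots\subset D_T=D$. Here $D_0$ is a uniform $(s-T)$-subset, and each step adds a uniform site of the complement $\bar D_\nu$. Let $\mathcal F_\nu$ be generated by $Y,D_0,\dots,D_\nu$, and put
$$f_{i,\nu}:=\mathbb E[\chi(\Lambda_i(Y,D))\mid\mathcal F_\nu].$$
Then $\sum_i\mathbb E(1-f_{i,\nu})=\lambda$ for every $\nu$. We show that $\mathbb E\prod_if_{i,\nu}$ starts near or above $e^{-\lambda}$ and can hardly decrease.

*Step 1: the initial value.* Put $x_i=1-f_{i,0}$. Since $1-x\ge e^{-x}-x^2/2$ and all factors lie in $[0,1]$,
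$$\prod_if_{i,0}\ge e^{-\sum_ix_i}-\sum_ix_i^2 .$$
Let $\hat D$ be a conditionally independent copy of $D$ given $\mathcal F_0$. Using $1-\chi(u)\le\sqrt u$ and then averaging over $Y$ site by site, we obtain
$$\mathbb Ex_i^2\le\mathbb E\sqrt{\Lambda_i(Y,D)\Lambda_i(Y,\hat D)}=w_i\,\mathbb E\beta^{|\hat D\setminus D|}.$$
Maclaurin's inequality says that the expected product of $T$ nonnegative numbers sampled without replacement is at most the $T$-th power of the population mean. Hence $\mathbb E\beta^{|\hat D\setminus D|}\le(\beta+T/\ell)^T$. By Jensen's inequality,
$$\mathbb E\prod_if_{i,0}\ge e^{-\lambda}-(\beta+T/\ell)^Tw.\tag{4}$$

*Step 2: the form of one step.* Fix $\nu<T$ and condition on $\mathcal F_\nu$. Adding a site $j$ multiplies $\Lambda_i$ by $(1-\pi_g)/(1-\pi_b)\le2$, and by a further factor $\xi$ if $j\in\mathcal E_i$. So $f_{i,\nu+1}$ takes one value $f_i^1$ if the next site is in $\mathcal E_i$, and one value $f_i^0$ otherwise. If only one case can occur, set $f_i^0=f_i^1$.

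If both can occur, take $j_1\in\bar D_\nu\cap\mathcal E_i$ and $j_0\in\bar D_\nu\setminus\mathcal E_i$. Transposing these two sites maps the continuations starting with $j_1$ bijectively to those starting with $j_0$. It lowers $|\mathcal E_i\cap D|$ by zero or one. Therefore (2) gives $\varepsilon f_i^1\le f_i^0\le f_i^1$.

Put $u_i(j)=1$ for $j\in\mathcal E_i$ and $u_i(j)=\varepsilon$ otherwise. When the next site is $j$,
$$f_{i,\nu+1}=a_i+h_iu_i(j),\qquad
a_i:=\frac{f_i^0-\varepsilon f_i^1}{1-\varepsilon},\qquad
h_i:=\frac{f_i^1-f_i^0}{1-\varepsilon}.\tag{5}$$
Here $a_i,h_i\ge0$ and $a_i+h_i\le1$.

Call $i$ *active* if $\Lambda_i(Y,D_\nu)\ge2^{-T}$. An inactive index has $f_i^0=f_i^1=1$, so $h_i=0$.

*Step 3: active words are almost positively correlated.* Put
$$\bar u:=\pi_b+(1-\pi_b)\varepsilon=\frac{\pi_b}{1-\pi_g}.$$
Call $(Y,D_\nu)$ *regular* if both of the following hold.

- (R1) Every active $i$ has $d_i:=|\mathcal E_i\cap\bar D_\nu|/|\bar D_\nu|\le\pi_b+\delta$.
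- (R2) Every nonempty set $I$ of active indices satisfies
$$\frac1{|\bar D_\nu|}\sum_{j\in\bar D_\nu}\prod_{i\in I}u_i(j)\ge\big((1-\delta)\bar u\big)^{|I|}-\frac{T'}\ell .$$

Under the density $\Lambda_i/w_i$, the errors on $\bar D_\nu$ are independent with mean $\pi_b$. By Hoeffding's inequality,
$$\Pr\{\text{(R1) fails}\}\le2^T\sum_i\mathbb E\big[\Lambda_i(Y,D_\nu)\mathbf 1\{d_i>\pi_b+\delta\}\big]\le2^Te^{-2\ell\delta^2}w.\tag{6}$$

For (R2), we generate $(Y,D_\nu)$ in a second way. Take a uniform word $Y'$ and an independent uniform set $D'$ of size $|D_\nu|-T'$. Choose a uniform $T'$-subset $\Delta$ of the complement $\bar D'$. Put $D_\nu=D'\cup\Delta$, and obtain $Y$ from $Y'$ by *flipping* the bits in $\Delta$. The pair $(Y,D_\nu)$ has the correct distribution.

Define $u_i'$ from $Y'$ as $u_i$ is defined from $Y$, and write $\Lambda_i'=\Lambda_i(Y',D')$. A site of $\Delta$ multiplies $\Lambda_i'$ by $(1-\pi_g)/\pi_b$ if it was in error, and by $\pi_g/(1-\pi_b)$ otherwise. That is,
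$$\Lambda_i(Y,D_\nu)=\Lambda_i'\prod_{j\in\Delta}\frac{u_i'(j)}{\bar u}.$$
Let $m_I$ be the average of $\prod_{i\in I}u_i'(j)$ over $j\in\bar D'$. We have $u_i'=u_i$ outside $\Delta$, and these numbers lie in $[0,1]$. So a set $I$ violating (R2) satisfies
$$m_I<\big((1-\delta)\bar u\big)^{|I|}.\tag{7}$$
Condition (7) depends only on $(Y',D')$. For a set satisfying it, the inequalities of Markov and Maclaurin give
$$\Pr\{\text{all }i\in I\text{ are active}\mid Y',D'\}
\le\Big(\frac{m_I}{\bar u^{|I|}}\Big)^{T'}\prod_{i\in I}2^T\Lambda_i'
\le\prod_{i\in I}\big(2^Te^{-\delta T'}\Lambda_i'\big).$$
The sum of the last expression over all nonempty $I$ is at most $e^{\Sigma}-1$, where $\Sigma=2^Te^{-\delta T'}\sum_i\Lambda_i'$. Since $\min\{1,e^\Sigma-1\}\le2\Sigma$,
$$\Pr\{\text{(R2) fails}\}\le2^{T+1}e^{-\delta T'}w.\tag{8}$$

*Step 4: comparison of consecutive steps.* Suppose that $(Y,D_\nu)$ is regular. Expand the product of the expressions (5) and apply (R2) to each term. The coefficients are nonnegative, and those of the nonempty sets sum to at most $\sum_ih_i$. Thus
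$$\mathbb E\Big[\prod_if_{i,\nu+1}\Bigm|\mathcal F_\nu\Big]\ge\prod_i\big(a_i+h_i(1-\delta)\bar u\big)-\frac{T'}\ell\sum_ih_i .$$
By (R1), $f_{i,\nu}\le a_i+h_i(\bar u+\delta)$. Hence the $i$-th factor on the right is at least $f_{i,\nu}-2\delta h_i$. All factors lie in $[0,1]$, so
$$\mathbb E\Big[\prod_if_{i,\nu+1}\Bigm|\mathcal F_\nu\Big]\ge\prod_if_{i,\nu}-\Big(2\delta+\frac{T'}\ell\Big)\sum_ih_i .$$
For active $i$ we have $d_i\le3/4$, and therefore
$$1-f_{i,\nu}\ge\tfrac14(1-f_i^0)\ge\tfrac14(1-\varepsilon)h_i .$$
On the irregular event the loss is at most one. Taking expectations and using (6) and (8), we get
$$\mathbb E\prod_if_{i,\nu+1}\ge\mathbb E\prod_if_{i,\nu}-\frac{\eta\lambda}T-2^T\big(e^{-2\ell\delta^2}+2e^{-\delta T'}\big)w .$$
Sum over $\nu=0,\dots,T-1$ and use (4). ∎

## IV. $n$-fold Markovian Conditional Additive Channel

### A. Formulation

The message $M^k$ and the noise $(X^n,Z^n)$ are independent Markov chains with transition matrices $W_s$ and $W_c$ and fixed initial distributions. The receiver observes $(\mathsf e(M^k)+X^n,Z^n)$. Let $\mathrm P_{\rm j}(k,n)$ be the minimum error probability.

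We apply Section III to the product alphabets, and now write $m,x,z$ for sequences. Define
$$Z_\alpha(z):=\sum_{m,x}\big(P_{M^k}(m)P_{X^nZ^n}(x,z)\big)^\alpha,\qquad
G_n(\rho):=q^{-n\rho}\sum_zZ_\alpha(z)^{1+\rho}.$$
The quantity $G_n(\rho)$ is Gallager's bound, from which the direct bound of [5] under Assumption 2 is derived.

The new converse concerns the following channels.

**Assumption C.** The alphabet is $\mathcal X=\{0,1\}$, and the state is a Markov chain with primitive transition matrix $W_Z$. Given the states, the noise bits are independent, with $\Pr\{X_j=1\mid Z^n\}=p_{Z_j}$. There are states $g,b$ with $0\le p_g<p_b\le1/2$, and states $z_-,z_+$ such that both paths $(z_-,g,z_+)$ and $(z_-,b,z_+)$ have positive transition probabilities.

Such a channel satisfies (A2). Every Gilbert–Elliott channel with a primitive state chain and $p_g<p_b\le1/2$ satisfies Assumption C: take $z_-=z_+$ to be a state with a self-loop.

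Put $o_g:=p_g/(1-p_g)$, $o_b:=p_b/(1-p_b)$ and $\omega:=o_g/o_b$. Given $\alpha$, we use Lemma 4 with $\pi_g=o_g^\alpha/(1+o_g^\alpha)$ and $\pi_b=o_b^\alpha/(1+o_b^\alpha)$. Then
$$\varepsilon=(o_go_b)^\alpha,\qquad\xi=\omega^\alpha,\qquad
\mathbb E\omega^J=\frac{1-\varepsilon}{1-\varepsilon\omega},\qquad
\mathbb E\xi^J=\frac{1-\varepsilon}{1-\varepsilon\xi}.$$
An even index $j<n$ is a *free site* of $z$ if $z_{j-1}=z_-$, $z_{j+1}=z_+$ and $z_j\in\{g,b\}$.

### B. Finite-length bounds

Lemmas 2 and 3 give the first theorem.

**Theorem 1 (Direct and Converse Bounds).** For every source, every conditional additive channel and all $k,n$,
$$\mathcal I[\psi_0]\le\mathrm P_{\rm j}(k,n)\le\mathcal I[\psi].$$

Lemma 4 gives a converse with $\psi$ in place of $\psi_0$.

**Theorem 2 (Converse Bound).** Suppose that Assumption C holds; the source may be arbitrary. Fix $\alpha>0$, and fix $T,T',\ell,\delta$ as in (3). Let $\mathcal S$ be the set of state sequences with at least $T+T'$ free sites in state $g$ and at least $\ell$ free sites in state $b$. Put
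$$\tilde\lambda_z(t):=\mathbb E\lambda_z(t\omega^{-J}),\qquad w_z(t):=2^{-n}t^{-\alpha}Z_\alpha(z).$$
Then, for all $k,n$,
$$\mathrm P_{\rm j}(k,n)\ge\frac{2^n}{\mathbb E\omega^J}\sum_{z\in\mathcal S}\int_0^\infty\Big[\psi(\tilde\lambda_z(t))-\eta\tilde\lambda_z(t)-\zeta w_z(t)\Big]^+dt .$$

*Proof.* Fix an encoder. Let $J_m$ be independent copies of $J$, and put $a_m=P_{M^k}(m)\omega^{J_m}$. By concavity and homogeneity,
$$\mathbb E\,\mathrm P_{\mathsf e}(a)\le\mathbb E[\omega^J]\;\mathrm P_{\mathsf e}(P_{M^k}).\tag{9}$$
Let $N$ be the count of Lemma 1 for these weights. Its mean over $Y$ and $(J_m)$ is $\tilde\lambda_z(t)$.

Partition $\mathcal S$ into classes of sequences that differ by a permutation of the symbols on the free sites. Within a class, the free sites, $P_{Z^n}(z)$, $\tilde\lambda_z$ and $w_z$ are all constant. For a uniform member of a class, the set $D$ of free sites in state $g$ is a uniform subset of fixed size.

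Fix a class and $t>0$, and condition on the bits of $Y$ outside the free sites. Then
$$\Lambda_m:=\big(P_{M^k}(m)P_{X^nZ^n}(Y-\mathsf e(m),z)/t\big)^\alpha$$
has the form in Lemma 4, with weights that do not depend on $D$. The event $N=0$ means that $\Lambda_m\xi^{J_m}\le1$ for all $m$. Its probability over $(J_m)$ is $\prod_m\chi(\Lambda_m)$.

Averaged over the conditioned bits, the quantities $\lambda$ and $w$ of Lemma 4 become $\tilde\lambda_z(t)$ and $w_z(t)$. Lemma 4 and Jensen's inequality therefore give, on average over the class,
$$\Pr\{N=0\}\ge e^{-\tilde\lambda_z(t)}-\eta\tilde\lambda_z(t)-\zeta w_z(t).$$
By (1), the class average of $\mathbb E(N-1)^+$ is at least the expression in square brackets. It is also nonnegative. Lemma 1 and (9) finish the proof. ∎

### C. Evaluation of the bounds

In this subsection we suppose that Assumptions A and B hold, and that $k=k_n$ and $\rho=\rho_n\in(0,1)$ satisfy
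$$k/n\to r>0,\qquad E_{k/n}'(\rho)=0,\qquad\rho\to\rho_*<1,\qquad\rho\sqrt n\to\infty.\tag{10}$$
All quantities, including $V$, are evaluated at $(k/n,\rho)$. Define
$$B(k,n):=\frac{G_n(\rho)}{\rho\,(2\pi nV)^{\rho/2}\sqrt{2\pi n(1+\rho)\,|E_{k/n}''(\rho)|}}.\tag{11}$$

Consider the tilted distributions
$$\tilde P(m,x|z):=\frac{(P_{M^k}(m)P_{X^nZ^n}(x,z))^\alpha}{Z_\alpha(z)},\qquad
Q(z):=\frac{q^{-n\rho}Z_\alpha(z)^{1+\rho}}{G_n(\rho)}.$$
Let $S:=\log\big(q^n\tilde P(m,x|z)\big)$, with mean $\mu_z$ and variance $\sigma_z^2$ under $\tilde P(\cdot|z)$.

Substitute $t=(q^{-n}Z_\alpha(z)e^v)^{1+\rho}$, and write $\lambda_z[v]$ for $\lambda_z(t)$. Then
$$\lambda_z[v]=\mathbb E_{\tilde P}\big[e^{-S}\mathbf 1\{S>v\}\mid z\big]\le e^{-v},\tag{12}$$
$$\mathcal I[\Psi]=(1+\rho)G_n(\rho)\,\mathbb E_Q\int_{-\infty}^\infty e^{(1+\rho)v}\Psi(\lambda_z[v])\,dv.\tag{13}$$
Let $\varphi_V$ be the centered Gaussian density of variance $V$, and put $f_z:=\varphi_V(\mu_z/\sqrt n)$.

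**Lemma 5.** There are sets $\mathcal T_n$ with $Q(\mathcal T_n^c)=O(e^{-c\sqrt n})$ for some $c>0$ such that, uniformly in $z\in\mathcal T_n$ and $v\in\mathbb R$,
$$\sqrt n\,e^v\lambda_z[v]=\varphi_V\Big(\frac{v-\mu_z}{\sqrt n}\Big)+o(1).\tag{14}$$
Moreover,
$$\mathbb E_Qf_z^{1+\rho}=\frac{1+o(1)}{(2\pi V)^{\rho/2}\sqrt{2\pi(1+\rho)|E_{k/n}''(\rho)|}}.\tag{15}$$

*Proof.* The function $Z_u(z)$ is the product of a source factor and a channel factor. The source factor has the form in Proposition 1, and so does the channel factor in case (A1). In case (A2), the channel factor is
$$\Big(\sum_{x_1}P_{X_1Z_1}(x_1,z_1)^u\Big)\prod_{j=2}^nW_u(z_j|z_{j-1}).$$

In case (A1), let $\mathcal T_n$ consist of the only state sequence. In case (A2), let $\mathcal T_n$ consist of the sequences of positive probability whose transition counts are within $n^{3/4}$ of $n\Pi_\rho$. By Proposition 1, the cumulant generating function of each count under $Q$ is $n\Pi_\rho(z',z)u+O(nu^2+1)$ near $u=0$. Chernoff's bound gives the estimate of $Q(\mathcal T_n^c)$. On $\mathcal T_n$ we have $\sigma_z^2=nV+O(n^{3/4})$.

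Let $\hat p_z(\tau)$ be the conditional characteristic function of $S-\mu_z$. Up to a factor of modulus one, it equals $Z_{\alpha(1+i\tau)}(z)/Z_\alpha(z)$. Proposition 1 and Taylor's theorem give
$$\log\hat p_z(\tau)=-\sigma_z^2\tau^2/2+O(n|\tau|^3)$$
for $|\tau|\le\tau_0$. After decreasing $\tau_0$, we have $|\hat p_z(\tau)|\le e^{-nV\tau^2/4}$ in this range, for large $n$ and $z\in\mathcal T_n$.

For $\tau\ne0$, one of $W_s,W_c$ is not $\alpha\tau$-lattice. The corresponding factor of $\hat p_z(\tau)$ is exponentially small, locally uniformly in $(\alpha,\tau)$. For a matrix power this follows from Proposition 2. For the channel in case (A2), it holds because every allowed transition occurs a linear number of times. The other factor has modulus at most one. By compactness, $\hat p_z$ is uniformly exponentially small on each set $\tau_0\le|\tau|\le\tau_1$.

Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the substitution $\tau\mapsto\tau/\sqrt n$ and dominated convergence now give
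$$\sqrt n\,\mathbb E_{\tilde P}[h(S-v)\mid z]=\varphi_V\Big(\frac{v-\mu_z}{\sqrt n}\Big)\int h+o(1),$$
uniformly in $v$ and $z\in\mathcal T_n$. By Proposition 3, the same holds for $h(x)=e^{-x}\mathbf 1\{x>0\}$. In view of (12), this is (14).

Direct differentiation in $\rho$ gives
$$(\log G_n)'=-\mathbb E_Q\mu_z,\qquad(\log G_n)''=\operatorname{Var}_Q\mu_z+\alpha\,\mathbb E_Q\sigma_z^2.\tag{16}$$
By Proposition 1, $\log G_n=-nE_{k/n}+O(1)$, and likewise for the derivatives. Hence $\mathbb E_Q\mu_z=O(1)$ and $\operatorname{Var}_Q\mu_z=nV_2+o(n)$, where $V_2:=-E_{k/n}''(\rho)-\alpha V\ge0$.

In case (A1), $\mu_z$ is constant. In case (A2), it is a constant plus a bounded initial term plus a sum over the transitions of $z$. Proposition 1 then shows that $\mu_z/\sqrt n$ is asymptotically centered Gaussian with variance $V_2$, possibly zero. Therefore
$$\mathbb E_Qf_z^{1+\rho}=(2\pi V)^{-(1+\rho)/2}\big(1+(1+\rho)V_2/V\big)^{-1/2}+o(1),$$
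which is (15). ∎

Identity (16) holds at every $\rho\in[0,1]$ and shows that $-E_r''(\rho)\ge\alpha V>0$. Thus $E_r$ is strictly concave.

**Lemma 6.** Under (10),
$$\mathcal I[\psi_0]=(1+o(1))B(k,n),\qquad\mathcal I[\psi]=(1+o(1))\,\Gamma(1-\rho)B(k,n).$$

*Proof.* For a constant $f\ge0$,
$$\int_{-\infty}^\infty e^{(1+\rho)v}\Psi(fe^{-v})\,dv=f^{1+\rho}I_\Psi,\qquad I_\Psi:=\int_0^\infty u^{-2-\rho}\Psi(u)\,du.\tag{17}$$
Direct integration gives $I_{\psi_0}=1/(\rho(1+\rho))$. Two integrations by parts give $I_\psi=\Gamma(1-\rho)/(\rho(1+\rho))$.

Call a term negligible if it is $o(n^{-(1+\rho)/2}/\rho)$. By (12) and (17), the set $\mathcal T_n^c$ contributes $O(e^{-c\sqrt n}/\rho)$ to the expectation in (13), which is negligible.

Put $v_n=(\sqrt n/\rho)^{1/2}$. Then $n^{1/4}\le v_n=o(\sqrt n)$ and $\rho v_n\to\infty$. On $\mathcal T_n$, (14) gives $\lambda_z[v]=O(e^{-v}/\sqrt n)$. Since $\Psi(u)\le\min\{u,u^2\}$, the range $|v|>v_n$ contributes
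$$O\Big(\frac{e^{-\rho v_n}}{\rho\sqrt n}\Big)+O\Big(\frac{e^{-(1-\rho)v_n}}n\Big),$$
which is negligible. The same estimate holds for this range in (17) when $f=O(n^{-1/2})$.

For $|v|\le v_n$, (14) gives $\lambda_z[v]=(f_z+o(1))e^{-v}/\sqrt n$ uniformly. By monotonicity of $\Psi$ and (17), the inner integral in (13) equals
$$n^{-(1+\rho)/2}I_\Psi\,\big(f_z^{1+\rho}+o(1)\big).$$
Now apply (15). ∎

### D. Large deviation bounds

Let $k/n\to r>0$, where
$$E_r'(1)<0<E_r'(0).\tag{18}$$
That is, $r$ is above the critical rate and $rH<C$. Let $\rho_*\in(0,1)$ be the zero of $E_r'$. For large $n$, the function $E_{k/n}'$ has a unique zero $\rho\in(0,1)$, and (10) holds.

#### 1) General channel

Theorem 1 and Lemma 6 give the following.

**Theorem 3 (Direct and Converse Bounds).** Under Assumptions A and B and condition (18),
$$1\le\liminf_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n)}{B(k,n)}\le\limsup_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n)}{B(k,n)}\le\Gamma(1-\rho_*).$$
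In particular, $\mathrm P_{\rm j}(k,n)=\Theta\big(n^{-(1+\rho)/2}e^{-nE_{k/n}(\rho)}\big)$.

#### 2) Binary channel with receiver-known state

With $\varepsilon$ and $\xi$ evaluated at $\alpha=1/(1+\rho_*)$, define
$$\kappa:=\frac{(\mathbb E\xi^J)^{1+\rho_*}}{\mathbb E\omega^J}=\frac{(1-\varepsilon)^{\rho_*}(1-\varepsilon\omega)}{(1-\varepsilon\xi)^{1+\rho_*}}.\tag{19}$$

**Theorem 4 (Converse Bound).** Under Assumptions A, B and C and condition (18),
$$\liminf_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n)}{B(k,n)}\ge\kappa\,\Gamma(1-\rho_*).$$

*Proof.* Apply Proposition 1 to the primitive matrix $K_\rho^2$, marking the paths $(z_-,g,z_+)$ and $(z_-,b,z_+)$. Under $Q$, the number of free sites of each kind then has mean at least $2c_0n$, for some $c_0>0$ and all large $n$, and variance $O(n)$.

Use Theorem 2 with $\alpha=1/(1+\rho)$ and
$$\ell=\lfloor c_0n\rfloor,\qquad T=\lceil\log^2n\rceil,\qquad T'=\lceil\sqrt n\rceil,\qquad\delta=n^{-1/3}.$$
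Chebyshev's inequality gives $Q(\mathcal S)\to1$. Since $\varepsilon$ and $\beta$ stay bounded away from one, we have $\eta\to0$ and $\sqrt n\,\zeta\to0$.

Make the substitution of Section IV-C, under which $w_z(t)=e^{-v}$. Put $u=e^{-v}/\sqrt n$. Fix $K>1$, and keep only $z\in\mathcal S\cap\mathcal T_n$ and $u\in[1/K,K]$.

Replacing $t$ by $t\omega^{-J}$ replaces $e^{-v}$ by $e^{-v}\xi^J$. By (14) and dominated convergence in $J$,
$$\tilde\lambda_z(t)=\big(f_z\,\mathbb E\xi^J+o(1)\big)u$$
uniformly on this range. Both error terms in Theorem 2 are $o(1)$ there. Consequently
$$\mathrm P_{\rm j}(k,n)\ge\frac{(1+\rho)G_n(\rho)}{n^{(1+\rho)/2}\,\mathbb E\omega^J}\Big(\mathbb E_Q\int_{1/K}^Ku^{-2-\rho}\,\psi\big(uf_z\mathbb E\xi^J\big)\,du-o(1)\Big).$$
As $K\to\infty$, the integral tends to $(f_z\mathbb E\xi^J)^{1+\rho}I_\psi$. The convergence is uniform in $z$ and in large $n$, because $f_z$ is bounded and $0<\rho_*<1$. Let $n\to\infty$ and then $K\to\infty$, and use (15). ∎

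**Corollary 1.** Under the hypotheses of Theorem 4, every limit point of
$$\frac{\mathrm P_{\rm j}(k,n)}{\Gamma(1-\rho_*)\,B(k,n)}$$
lies in $[\kappa,1]$, and
$$\kappa\ge\Big(1-\frac{\varepsilon(1-\xi)^2}{(1-\varepsilon\xi)^2}\Big)^{\rho_*}\ge\Big(\frac34\Big)^{\rho_*}.$$
If $p_g=0$, then $\kappa=1$, so that
$$\mathrm P_{\rm j}(k,n)=(1+o(1))\,\Gamma(1-\rho_*)\,B(k,n).$$

*Proof.* The first statement combines Theorems 3 and 4.

Put $U=\xi^J$, so that $\omega^J=U^{1+\rho_*}$. Hölder's inequality gives $\mathbb EU^{1+\rho_*}\le(\mathbb EU)^{1-\rho_*}(\mathbb EU^2)^{\rho_*}$. Hence $\kappa\ge\big((\mathbb EU)^2/\mathbb EU^2\big)^{\rho_*}$, where
$$\frac{(\mathbb EU)^2}{\mathbb EU^2}=\frac{(1-\varepsilon)(1-\varepsilon\xi^2)}{(1-\varepsilon\xi)^2}=1-\frac{\varepsilon(1-\xi)^2}{(1-\varepsilon\xi)^2}.$$
The last fraction increases with $\varepsilon$, and $\varepsilon=\xi o_b^{2\alpha}\le\xi$. So it is at most $\xi/(1+\xi)^2\le1/4$.

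If $p_g=0$, then $\varepsilon=0$, and (19) gives $\kappa=1$. ∎

**Remark 1.** Log-convexity gives $\Gamma(1-\rho)\ge e^{\gamma\rho}$, where $\gamma$ is Euler's constant. Under the hypotheses of Theorem 4, it follows that
$$\liminf_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n)}{\mathcal I[\psi_0]}\ge\Big(\frac{3e^\gamma}4\Big)^{\rho_*}>1 .$$
Thus, on these channels, no sequence of codes attains the sphere-packing constant at any rate satisfying (18).

### E. Moderate deviation bound

In this regime the two bounds of Theorem 1 already agree, and Assumption C is not needed.

**Theorem 5.** Suppose that Assumptions A and B hold and that $C,H>0$. Let $k/n\to C/H$ with $\sqrt n\,(C-kH/n)\to\infty$, and let $\rho$ be the zero of $E_{k/n}'$. Then
$$\mathrm P_{\rm j}(k,n)=(1+o(1))\,B(k,n).$$

*Proof.* We have $E_{k/n}'(0)=C-kH/n$, and $-E_{k/n}''$ is bounded above and below by positive constants on $[0,1]$. Hence $\rho=\Theta(C-kH/n)$, so (10) holds with $\rho_*=0$. Apply Theorem 1 and Lemma 6, and note that $\Gamma(1-\rho)\to1$. ∎

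**Remark 2.** Theorem 5 covers $k/n=C/H-\delta n^{-t}$ with $\delta>0$ and $0<t<1/2$. For these rates, [5] determines the leading term of $\log\mathrm P_{\rm j}(k,n)$ under weaker assumptions than ours. Under Assumptions A and B, Theorem 5 determines the probability itself.

## V. Numerical Example

Take the source used in [5], with transition probabilities $W_s(1|0)=0.1$ and $W_s(0|1)=0.2$. If it is $\tau$-lattice, comparison of its cycles shows that $\tau\log(9/8)$ and $\tau\log36$ both lie in $2\pi\mathbb Z$. This forces $\tau=0$. Hence, for this source, Assumption B holds with every channel satisfying Assumption A.

Table II lists the limiting ratio of the upper bound to the lower bound for Gilbert–Elliott channels, computed from (19). The ratio depends on the transition probabilities and on $r$ only through $\rho_*$.

**Table II. Limiting ratio of the bounds, rounded up.**

| Converse | $\rho_*=0.25$ | $\rho_*=0.5$ | $\rho_*=0.9$ |
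|---|---|---|---|
| Sphere packing (Theorem 3) | 1.226 | 1.773 | 9.514 |
| Theorem 4, $p_g=0.01$, $p_b=0.5$ | 1.006 | 1.022 | 1.073 |
| Theorem 4, $p_g=0.01$, $p_b=0.1$ | 1.001 | 1.004 | 1.014 |
| Theorem 4, $p_g=0$ | 1 | 1 | 1 |

Once $\rho$ is known, $B(k,n)$ requires eigenvalue data of fixed matrices and $O(\log n)$ matrix multiplications. The entries of Table II are limits. The error terms (3) have not been optimized, and we do not claim that Theorem 2 reaches these ratios at practical blocklengths.
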